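# Greedy Projections onto Base Polytopes: Worst-Case Rates of Herding, Tree Packing and Greedy++

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the herding algorithm as a method for projecting onto the base polytope of a submodular function on $n$ elements. After $t$ iterations every coordinate of its approximation is within $(n-1)L/t$ of the projection, where $L$ is the length of the longest edge of the polytope in the maximum norm. This holds for every target and every way of breaking ties, and the bound is attained. For greedy base packing in a matroid of rank $r$, which includes greedy tree packing, the error is at most $6r/t$.

We then turn to Greedy++, a variant of herding that is used to find dense subgraphs. We prove that $O(\varepsilon^{-2}\log n)$ iterations give a $(1-\varepsilon)$-approximate densest subgraph in any graph with non-negative edge weights. This removes the maximum degree from the best previous bound known to us. On simple graphs, $O(\varepsilon^{-2}\log^2 n)$ iterations approximate every coordinate of the projection to relative error $\varepsilon$. Finally, for small $\varepsilon$ and $n\ge\varepsilon^{-6}$ we construct simple graphs on which an adversarial choice of ties forces $\Omega(\varepsilon^{-2}\log n)$ iterations. The conjecture of Boob et al. that $O(\varepsilon^{-2})$ iterations suffice therefore holds up to a factor $\log n$, and a guarantee for arbitrary tie-breaking needs this factor.

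## 1. Introduction

Several basic problems in machine learning and graph algorithms are projection problems. The minimizers of a submodular function, the dense regions of a graph and the ideal loads of a tree packing can all be read off from the point of a certain polytope that is closest to the origin. These polytopes are called base polytopes. They can have exponentially many vertices, but a linear function is minimized over them by sorting its coefficients.

Our starting point is the work of Grünewälder (2018), who proposed the herding algorithm as a way to compute projections. The algorithm repeatedly picks the vertex that best opposes the accumulated error, and it returns the average of its picks. He gave a criterion for convergence at rate $1/t$ and verified it for cubes and simplices. His constants depend on the radius of a ball around the projection inside its minimal face. They are unbounded as the projection approaches a smaller face, even on a fixed simplex. For a rate of $1/t$ to be useful on a large polytope, one needs a moderate constant that is known in advance.

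Base polytopes admit such a constant. The reason is that the algorithm can add to the total error of a set of coordinates only when the set is interleaved with its complement in the sorted order. A set whose total error is already extreme is not interleaved in this way. We turn this observation into an invariant that involves neither the face containing the projection nor its position in that face.

Two established combinatorial algorithms fall into this setting. Greedy tree packing is exactly herding on the spanning tree polytope. Greedy++ differs from herding only in that it updates its sorting keys while it builds the order. We show that this update is helpful. It prevents vertices of high degree from overshooting, and it makes the number of iterations independent of the degrees.

### 1.1 Literature

Herding is due to Welling (2009), and Bach et al. (2012) identified it as a conditional gradient method (CGM). For a target in a fixed polytope, the perceptron cycling theorem (Block and Levin, 1970) gives the order $1/t$ (Gelfand et al., 2010). The same theorem covers an exterior target $y$ with projection $Py$, since $\langle y-Py,x-Py\rangle\le0$ on the polytope. The issue is therefore the constant. The general bounds of Amaldi and Hauser (2005) and Harks (2026) depend on the conditioning of the increments and can be exponential in the dimension.

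For a graph with $m$ edges and edge connectivity $k$, Thorup (2007) proved that $O(k\varepsilon^{-2}\log m)$ greedy trees approximate the ideal loads to within $\varepsilon/k$. This analysis was refined by de Vos and Christiansen (2025) and by Arkhipov and Kolmogorov (2025). They also gave lower bounds for graphs whose size grows with the number of trees.

Danisch et al. (2017) applied the CGM to dense subgraphs. Boob et al. (2020) introduced Greedy++ as an iterated form of the peeling algorithm analyzed by Charikar (2000). They conjectured that $O(\varepsilon^{-2})$ iterations give a $(1-\varepsilon)$-approximation. Chekuri et al. (2022) proved the bound
$$O\big((\Delta/\lambda^*)\,\varepsilon^{-2}\log n\big),$$
where $\Delta$ is the maximum degree and $\lambda^*$ is the optimal density. The ratio $\Delta/\lambda^*$ can be of order $n$. Harb et al. (2023) interpreted tree packing and Greedy++ as exact and noisy CGMs. They obtained convergence to the projection at the rate $t^{-1/2}$, up to logarithms and factors that depend on the instance. Other algorithms were already known to approximate the densest subgraph in near-linear time (Bahmani et al., 2014; Chekuri et al., 2022). Our results concern Greedy++ itself.

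Our proofs borrow several ideas. Bounds on the sums of the smallest coordinates are familiar from the carpool problem (Ajtai et al., 1998; Coppersmith et al., 2011). Comparing such sums with a concave curve recalls the method of Lovász and Simonovits (1990). Exponential potentials appear in the analyses of Thorup and of Chekuri et al. The running maximum along a peeling order is the classical core number (Matula and Beck, 1983).

### 1.2 Contributions

We prove four theorems. The *first theorem* gives the optimal constant for herding on base polytopes in terms of $n$ and $L$, uniformly in the target. The *second theorem* bounds the error of greedy base packing in terms of the rank alone, and shows that the order $r/t$ occurs for spanning trees. The *third theorem* gives a rate of $1/t$ for the density found by Greedy++, together with iteration bounds that do not depend on the degrees. The *fourth theorem* matches the bound $O(\varepsilon^{-2}\log n)$ under adversarial tie-breaking, for small $\varepsilon$ and $n\ge\varepsilon^{-6}$.

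## 2. Projections onto Base Polytopes

Let $V$ have $n\ge2$ elements and let $f:2^V\to\mathbb R$ satisfy $f(\emptyset)=0$. For $v\notin A$ write $f(v\mid A)=f(A\cup\{v\})-f(A)$. We assume that $f$ is *submodular*, that is, $f(v\mid A)$ does not increase as $A$ grows. With $x(S)=\sum_{v\in S}x(v)$, the base polytope is
$$C=\{x\in\mathbb R^V: x(V)=f(V),\ x(S)\le f(S)\text{ for all }S\subseteq V\}.$$
We denote the Euclidean projection of $y$ onto $C$ by $Py$, and we put $x^*=P0$.

We use two classical facts (Edmonds, 1970; Fujishige, 1980, 2005).

- Every order $v_1,\dots,v_n$ of $V$ defines a vertex of $C$ by $x(v_i)=f(v_i\mid\{v_1,\dots,v_{i-1}\})$. The vertices that minimize $\langle\ell,\cdot\rangle$ are those defined by orders along which $\ell$ is non-decreasing.
- Every set $S=\{v:x^*(v)\le c\}$ satisfies $x^*(S)=f(S)$. The set $\{v:x^*(v)<0\}$ minimizes $f$.

By the first fact, herding takes the following form. We call $\ell_t(v)$ the *load* of $v$.

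**Algorithm 1 (herding).** Input: $f$, $y\in\mathbb R^V$ and $T\in\mathbb N$.

1. [Initialize] Set $\ell_0=0$ and $t=1$.
2. [Order] Choose an order along which $\ell_{t-1}$ is non-decreasing, and let $x_t$ be its vertex.
3. [Update loads] Set $\ell_t=\ell_{t-1}+x_t-y$.
4. [Iterate] While $t<T$, increase $t$ by one and return to Step 2.
5. [Terminate] Output $p_T=(x_1+\dots+x_T)/T$.

The second algorithm compares the loads that the elements would have after the update.

**Algorithm 2 (peeling).** Replace Step 2 by the following.

2. [Order] Start with $A=\emptyset$. Repeatedly append to $A$ an element $v\notin A$ with the smallest *key* $\ell_{t-1}(v)+f(v\mid A)-y(v)$. Let $x_t$ be the vertex of the resulting order.

All our upper bounds allow ties to be broken arbitrarily.

### 2.1 Rate of Convergence

We measure $C$ by
$$L=\max\big(f(v\mid A)-f(v\mid A\cup\{u\})\big),\qquad W=\max_v\big(f(v\mid\emptyset)-f(v\mid V\setminus\{v\})\big).$$
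The first maximum runs over all $A$ and distinct $u,v\notin A$. Thus $L$ is the largest change in a coordinate of the vertex when two neighbors in the order are swapped. It is the length of the longest edge of $C$ in the maximum norm. The number $W$ is the largest range of a coordinate on $C$.

**Theorem 1** *For every submodular $f$, every $y\in\mathbb R^V$ and every $t\ge1$, Algorithm 1 satisfies*
$$\|p_t-Py\|_\infty\le\frac{(n-1)L}{t}.$$
*For each $n$ there are an instance with $L=1$ and a choice of $x_1$ for which equality holds for all $t$. Algorithm 2 satisfies $\|p_t-Py\|_\infty\le(n-1)W/(2t)$.*

The proof covers two modifications of Algorithm 1.

- If $\ell_0\ne0$, then $\max\ell_0-\min\ell_0$ is added to the numerator. The version of Grünewälder (2018) has $\ell_0=-y$.
- If the increments and the average are weighted by $a_1,a_2,\ldots>0$, then $1/t$ is replaced by $\max_{s\le t}a_s/\sum_{s\le t}a_s$. The choice $a_s=s$ is the CGM with its usual step size $2/(t+1)$. Its error is therefore at most $2(n-1)L/(t+1)$.

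### 2.2 Examples

**Submodular minimization.** If $f$ is integer valued, every coordinate of $x^*$ is a fraction with denominator at most $n$. Run Algorithm 1 with $y=0$ for $t>2n(n-1)L$ iterations. Then $\{v:p_t(v)<-1/(2n)\}$ equals $\{v:x^*(v)<0\}$ and minimizes $f$.

**Matroids and tree packing.** Let $f$ be the rank function of a matroid and let $y=0$. Algorithm 1 then repeatedly adds a base of minimum load, and $x^*$ is the vector of ideal loads. In this case the size of the ground set can be removed from the bound.

**Theorem 2** *Run Algorithm 1 with $y=0$ on a matroid of rank $r$. For every element $v$, every $t\ge1$ and every $\varepsilon\in(0,1]$,*
$$|p_t(v)-x^*(v)|\le\varepsilon x^*(v)+\frac{6\ln(1+\varepsilon r)}{\varepsilon t}.$$
*In particular, $\|p_t-x^*\|_\infty\le6r/t$. For each $r\ge2$ there are a connected multigraph on $r+1$ vertices and a fixed priority rule for ties such that greedy tree packing has error at least $(r-1)/(4t)$ for all sufficiently large $t$.*

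## 3. Dense Subgraphs and Greedy++

Let $y=0$ and put $g(S)=f(V)-f(V\setminus S)$. Every supermodular function with $g(\emptyset)=0$ arises in this way. The *density* of a non-empty set $S$ is $g(S)/|S|$, and $\lambda^*$ is the largest density.

For a graph, let $f(S)$ be the weight of the edges that meet $S$. Then $g(S)$ is the weight of the edges inside $S$. Algorithm 2 becomes Greedy++: remove a vertex that minimizes its load plus its current degree, and add that degree to its load. For general $g$ it is the algorithm SuperGreedy++ of Chekuri et al. (2022).

The algorithm reports the densest suffix of any order it has produced. Let $\lambda_T$ be the density of this set after $T$ iterations. Every $x\in C$ satisfies $x(S)\ge g(S)$, so
$$\lambda_T\le\lambda^*\le\max_vp_T(v).$$

**Theorem 3** *Run Algorithm 2 with $y=0$, and let $\varepsilon\in(0,1]$.*

*(a) For every submodular $f$,*
$$\max_vp_T(v)\le\lambda_T+\frac{(n-1)L}{2T}.$$

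*(b) Suppose that $g\ge0$ and that, for some $\beta\ge1$,*
$$\sum_{v\in S}\big(g(S)-g(S\setminus\{v\})\big)\le\beta g(S)\quad\text{for all }S\subseteq V.$$
*If $T\ge\beta\varepsilon^{-2}\ln n$, then $\max_vp_T(v)\le(1+3\varepsilon)\lambda_T$.*

*(c) For a simple unweighted graph, if $T\ge5\varepsilon^{-2}\log_2(2n)\ln n$, then*
$$|p_T(v)-x^*(v)|\le5\varepsilon\,x^*(v)\quad\text{for every }v.$$

The parameter $\beta$ is the one that Chekuri et al. use to analyze a single peeling pass. One can take $\beta=2$ for graphs with non-negative weights. Hence $\lceil18\varepsilon^{-2}\ln n\rceil$ iterations of Greedy++ give $\lambda_T\ge(1-\varepsilon)\lambda^*$. For hypergraphs with edges of size at most $k$, and so for the densest $k$-clique subgraph problem, one can take $\beta=k$.

A simple graph has $L\le1$, so (a) gives $\lambda^*-\lambda_T\le(n-1)/(2T)$. Distinct densities differ by at least $1/n^2$, so the result is exact once $T\ge n^3/2$. When $\lambda^*$ is of order $n$, a $(1-\varepsilon)$-approximation needs only $O(1/\varepsilon)$ iterations. For sparse graphs, however, (b) cannot be improved.

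**Theorem 4** *There is an absolute constant $c_0>0$ with the following property. For $0<\varepsilon\le10^{-5}$ and $n\ge\varepsilon^{-6}$ there are a simple graph with at most $n$ vertices and a way of breaking ties such that Greedy++ has*
$$\lambda_T<(1-\varepsilon)\lambda^*\quad\text{for all }T\le c_0\,\varepsilon^{-2}\ln n.$$

## 4. Discussion and Open Problems

On base polytopes the rate $1/t$ has a constant that depends only on the dimension and the longest edge. Our proof uses the fact that linear optimization is done by sorting. It would be interesting to know whether a polynomial constant, uniform in the target, also exists for flow polytopes or for the intersection of two matroids.

The tie-breaking in Theorem 4 changes from one iteration to the next. We do not know whether a particular rule achieves a bound independent of $n$. Two further questions are whether the second logarithm in Theorem 3(c) is needed, and whether $W$ can be replaced by $L$ in the last statement of Theorem 1.

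## 5. The Proofs of the Four Theorems

Replacing $f(S)$ by $f(S)-y(S)$ translates $C$ by $-y$ and changes neither the loads nor $L$ and $W$. We therefore take $y=0$ in all upper bounds.

We also use a *reflection*. The function $S\mapsto f(V\setminus S)-f(V)$ is submodular, has base polytope $-C$, and has the same $L$ and $W$. If an order defines the vertex $x$ of $C$, then the reversed order defines the vertex $-x$ of $-C$.

### 5.1 The First Theorem

For a subset $S$ of an ordered set $U=\{1,\dots,m\}$, let $\operatorname{inv}(S)$ be the number of pairs $i<j$ in $U$ with $i\notin S$ and $j\in S$. Let $\operatorname{fwd}(S)$ be the number of pairs $i<j$ with $i\in S$ and $j\notin S$. Their sum is $|S|(m-|S|)$. For $\kappa\ge0$ put
$$I_\kappa=\{z\in\mathbb R^U:z(S)\ge-\kappa|S|(m-|S|)\text{ for all }S\subseteq U\}.$$

**Lemma 5** *Let $z\in I_\kappa$. Each of the following conditions implies $z'\in I_\kappa$.*

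*(a) $z_1\le\dots\le z_m$, and $z'(S)\ge z(S)-\kappa\operatorname{inv}(S)$ for all $S$.*

*(b) $z'_i\le z'_{i+1}+2\kappa$ for $i<m$, and $z'(S)\ge z(S)$ for every prefix $S$.*

**Proof** (a) Let $S$ be a minimizer of $D(S)=z(S)+\kappa\operatorname{fwd}(S)$ of largest size $k$. Suppose that $i\notin S$ and $i+1\in S$. Adding an element $j$ to a set of size $s$ changes $\operatorname{fwd}$ by $m-j-s$. Comparing $S$ with $S\cup\{i\}$ and with $S\setminus\{i+1\}$ therefore gives
$$z_i+\kappa(m-i-k)>0\ge z_{i+1}+\kappa(m-i-k).$$
This contradicts $z_i\le z_{i+1}$, so $S$ is a prefix. Then $\operatorname{fwd}(S)=k(m-k)$, and the minimum of $D$ is non-negative. Every set $S$ thus satisfies $z'(S)\ge-\kappa\operatorname{fwd}(S)-\kappa\operatorname{inv}(S)$.

(b) Let $S$ be a minimizer of $z'(S)+\kappa|S|(m-|S|)$ of largest size $k$. If $i\notin S$ and $i+1\in S$, the same comparisons give
$$z'_i+\kappa(m-2k-1)>0\ge z'_{i+1}+\kappa(m-2k+1).$$
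This contradicts the hypothesis. So $S$ is a prefix, and the minimum is at least $z(S)+\kappa k(m-k)\ge0$. ∎

The next lemma lets us treat one value of $x^*$ at a time.

**Lemma 6** *Let $x$ be the vertex of any order and let $c\in\mathbb R$. Give $U=\{v:x^*(v)\ge c\}$ the induced order. Then*
$$x(S)\ge c|S|-L\operatorname{inv}(S)\quad\text{for all }S\subseteq U.$$
*In particular, $x(S)\ge c|S|$ for prefixes of $U$. Likewise, $x(S)\le c|S|$ for suffixes of $\{v:x^*(v)\le c\}$.*

**Proof** The set $Z=V\setminus U$ satisfies $f(Z)=x^*(Z)$. Let $v\in S$, and let $A$ be the set of its predecessors in $V$. By submodularity and the definition of $L$,
$$x(v)\ge f(v\mid A\cup Z)\ge f\big(v\mid(A\cap S)\cup Z\big)-L\,|A\cap(U\setminus S)|.$$
Sum over $v\in S$. The last terms add up to $L\operatorname{inv}(S)$. The other terms telescope to $f(S\cup Z)-f(Z)\ge x^*(S)\ge c|S|$. The statement about suffixes follows by reflection. ∎

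**Proof of Theorem 1** Fix $v$. Put $c=x^*(v)$ and $U=\{u:x^*(u)\ge c\}$. Let $z_t$ be the restriction of $\ell_t-tc\mathbf 1$ to $U$.

**(i)** For Algorithm 1, Lemmas 5(a) and 6 show by induction that $z_t\in I_L$. Taking $S=\{v\}$ gives $\ell_t(v)\ge tc-(n-1)L$. Reflection maps a run of Algorithm 1 to another run, which gives the upper bound.

For non-zero $\ell_0$, first subtract $\min\ell_0$ from all loads. This does not affect the orders and ensures $z_0\in I_L$. For weights $a_s$, replace $tc$ by $c\sum_{s\le t}a_s$ and use $\kappa=L\max_{s\le t}a_s$ in the first $t$ iterations.

**(ii)** In Algorithm 2, $\ell_t(u)$ is the key of $u$ at the moment when it is placed. It is at most the key of any element $w$ that is placed later. The key of $w$ can then fall by at most $W$ in total, and by at most $L$ in one step. Hence
$$\ell_t(u)\le\ell_t(w)+\begin{cases}W&\text{if $u$ precedes $w$},\\ L&\text{if $u$ immediately precedes $w$}.\end{cases}\tag{1}$$
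Lemmas 5(b) and 6 give $z_t\in I_{W/2}$, and so $\ell_t(v)\ge tc-(n-1)W/2$. The only property of the orders that we used is (1). It is preserved by reflection, and the upper bound follows.

**(iii)** For equality, let $f(S)$ count the edges of the complete graph that meet $S$. Then $L=1$, and the vertices of $C$ are the permutations of $y=(n-1,\dots,0)$. Take this $y$ as the target and choose $x_1=(0,\dots,n-1)$. The vector $\ell_1=x_1-y$ is strictly increasing. Thus $x_t=y$ and $\ell_t=\ell_1$ for all $t\ge2$, and the error is $(n-1)/t$. ∎

### 5.2 The Second Theorem

**(i) The invariant.** Put $c=x^*(v)\in[0,1]$. If $c=0$, then $v$ lies in a set of rank zero and is never chosen. Assume $c>0$ and define
$$\gamma(k)=\frac6\varepsilon\int_0^{\min(k,\,r/c)}\ln\frac{1+\varepsilon r}{1+\varepsilon cs}\,ds.$$
This function is non-negative and concave on $[0,\infty)$. On $(0,r/c)$ it satisfies $-\gamma''(k)=6c/(1+\varepsilon ck)$.

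Fix $\sigma\in\{-1,1\}$ and let $U=\{u:\sigma x^*(u)\le\sigma c\}$. We claim that, for all $S\subseteq U$,
$$D_t(S):=\gamma(|S|)+\varepsilon tc|S|-\sigma\big(\ell_t(S)-tc|S|\big)\ge0.\tag{2}$$
Taking $S=\{v\}$ with both signs gives the first bound of the theorem. Letting $\varepsilon\to0$ gives $6r/t$.

**(ii) The induction.** Inequality (2) holds at $t=0$. Assume it at time $t$ and write $x=x_{t+1}$.

Among sets of a given size, $D_{t+1}$ is smallest on those with the largest values of $\sigma\ell_{t+1}$. As elements of equal load are added, it is a concave function of the size. It therefore suffices to consider sets $S=\{u\in U:\sigma\ell_{t+1}(u)\ge j\}$ with $j$ an integer.

Each load increases by zero or one. Hence $S^-\subseteq S\subseteq S^+$, where $S^-$ and $S^+$ are the sets $\{u\in U:\sigma\ell_t(u)\ge i\}$ for two consecutive integers $i$. Suppose that $b$ elements of $S^+\setminus S^-$ belong to the new base and $a$ do not. The set $S\setminus S^-$ consists of the former if $\sigma=1$, and of the latter if $\sigma=-1$.

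Put $k=|S|$ and $\delta=\sigma(x(S)-ck)$. Lemma 6 gives $\sigma(x(S^\pm)-c|S^\pm|)\le0$, and therefore
$$\delta\le\min(b,ca).$$
We have $D_{t+1}(S)=D_t(S)+\varepsilon ck-\delta$. So we may assume $\delta>\varepsilon ck$, and it suffices to prove $D_t(S)\ge\delta$. Note that now $b\ge\max(1,\delta,\varepsilon ck)$.

The load $\ell_t$ is constant on $S^+\setminus S^-$, and $D_t(S^\pm)\ge0$. Thus $D_t(S)$ is at least the height at $k$ of $\gamma$ above its chord over $[|S^-|,|S^+|]$. This interval extends by $a$ on one side of $k$ and by $b$ on the other. Shorten the side of length $a$ to length $\delta/c$. By concavity the height does not increase.

The shortened interval lies in $[0,r/c]$. Indeed, its right end is $x(S)/c$ if $\sigma=1$, and it is at most $|U|\le x^*(U)/c$ if $\sigma=-1$. Every point $s$ of the interval satisfies
$$1+\varepsilon cs\le1+\varepsilon ck+b\le3b,$$
so $-\gamma''\ge2c/b$ in its interior. The height is therefore at least $\frac12\cdot\frac{2c}b\cdot b\cdot\frac\delta c=\delta$. This proves (2).

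**(iii) The example.** Take vertices $0,\dots,r$ and $r$ pairs of edges, where pair $j$ joins $j$ to $0$ and to $j-1$. The first pair consists of two parallel edges. Any choice of one edge from each pair is a spanning tree. Hence the constant vector $1/2$ lies in $C$ and equals $x^*$. Run Kruskal's algorithm with a fixed priority that favors pairs of larger index among edges of equal load.

The first $j$ pairs have rank $j$. So $tj$ minus their total load is a non-decreasing integer. It is bounded by the first part of the theorem, and hence eventually constant. From then on each tree contains exactly one edge from each pair, namely a less loaded one. Eventually the two loads in each pair differ by at most one.

Let $s_j$ be the total load of pair $j$ at such a time. Replacing the chosen edge of pair $j$ by the unchosen edge of pair $j+1$ gives another spanning tree. The priority rule therefore forces $\lceil s_{j+1}/2\rceil>\lfloor s_j/2\rfloor$. All totals grow by one per iteration. Looking at a time when $s_j$ is even, we find $s_{j+1}\ge s_j+1$. Thus $s_r-s_1\ge r-1$, and some load differs from $t/2$ by at least $(r-1)/4$. ∎

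### 5.3 The Third Theorem

The new loads of Algorithm 2 need not be sorted along its order, but their running maximum is. The next lemma shows that the running maximum is close to the old loads on average, even if it is far from them at single elements.

**Lemma 7** *Run Algorithm 2 with $y=0$ and $g\ge0$. Let $U\subseteq V$ and $\lambda,\beta>0$. Suppose that in each iteration $t\le T$, every non-empty suffix $R$ of the order induced on $U$ satisfies*
$$x_t(R)\le\lambda|R|,\qquad\sum_{v\in R}f(v\mid A_R)\le\beta\lambda|R|,$$
*where $A_R$ is the set of elements of $V$ placed before the first element of $R$. Then, for $v\in U$ and $\varepsilon>0$,*
$$p_T(v)\le\lambda\Big(e^\varepsilon+\frac{\beta\ln n}{\varepsilon T}\Big).$$

**Proof** Fix an iteration and write $\ell=\ell_{t-1}$, $\ell'=\ell_t$ and $x=x_t$. Submodularity gives $x(v)\ge g(\{v\})\ge0$. For $v\in U$ let $\bar\ell(v)$ be the maximum of $\ell'$ over $v$ and its predecessors in $U$. Put
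$$\eta=\frac{\varepsilon}{\beta\lambda},\qquad\Phi(z)=\sum_{v\in U}e^{\eta z(v)}.$$

Consider a non-empty set $R=\{v\in U:\bar\ell(v)\ge\theta\}$. It is a suffix of $U$. For $v\in R$ we have $\bar\ell(v)=\ell'(u)$ for some $u\in R$ that is not after $v$. When $u$ was placed, its key was at most the key of $v$, and $A_R$ had already been placed. Hence $\bar\ell(v)\le\ell(v)+f(v\mid A_R)$, and $(\bar\ell-\ell)(R)\le\beta\lambda|R|$.

The function $e^{\eta\bar\ell}$ is a non-negative combination of the indicators of these sets $R$. Therefore
$$\sum_{U}x\,e^{\eta\bar\ell}\le\lambda\Phi(\bar\ell),\qquad\sum_{U}(\bar\ell-\ell)\,e^{\eta\bar\ell}\le\beta\lambda\Phi(\bar\ell).$$
The second inequality and Jensen's inequality, with weights $e^{\eta\bar\ell}/\Phi(\bar\ell)$, give
$$\Phi(\ell)=\sum_Ue^{\eta\bar\ell}e^{-\eta(\bar\ell-\ell)}\ge e^{-\varepsilon}\Phi(\bar\ell).$$
Convexity, $\ell'\le\bar\ell$ and the first inequality now give
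$$\Phi(\ell')-\Phi(\ell)\le\eta\sum_Ux\,e^{\eta\ell'}\le\eta\lambda\Phi(\bar\ell)\le\eta\lambda e^\varepsilon\Phi(\ell).$$
Thus $e^{\eta\ell_T(v)}\le n\exp(T\eta\lambda e^\varepsilon)$, which is the claim. ∎

**Proof of Theorem 3** **(a)** Put $z_t=t\lambda_T\mathbf1-\ell_t$. Every suffix $R$ of the order in an iteration $t\le T$ satisfies $x_t(R)=g(R)\le\lambda_T|R|$. Together with the second case of (1), this verifies the hypothesis of Lemma 5(b) for the reversed order, with $U=V$ and $\kappa=L/2$. Hence $z_T\in I_{L/2}$, and singletons give the claim.

**(b)** If $\lambda_T=0$, then $g(V)=0$ and all loads vanish. Otherwise apply Lemma 7 with $U=V$ and $\lambda=\lambda_T$. Its hypotheses hold because $x_t(R)=g(R)$ and $f(v\mid A_R)=g(R)-g(R\setminus\{v\})$. Finally use $e^\varepsilon\le1+2\varepsilon$.

**(c)** Isolated vertices have $p_T=x^*=0$. Fix any other vertex $v_0$ and put $c=x^*(v_0)$. The set $S$ of non-isolated vertices with $x^*\le c$ satisfies $c|S|\ge f(S)\ge|S|/2$. Hence $c\ge1/2$.

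**(c.i) The upper bound.** Let $Z=\{v:x^*(v)\le c'\}$ with $c'\le c$, and let $S\subseteq Z$. Apply Lemma 6 to an order that lists $Z\setminus S$, then $S$, then $V\setminus Z$. It gives
$$\#\{\text{edges inside $S$ or from $S$ to $V\setminus Z$}\}\le c|S|.\tag{3}$$
By Lemma 6 and (3), the hypotheses of Lemma 7 hold for $U=\{v:x^*(v)\le c\}$, $\lambda=c$ and $\beta=2$. Thus $p_T(v_0)\le(1+3\varepsilon)c$.

**(c.ii) Shortfalls.** Now let $U=\{v:x^*(v)\ge c\}$ and $Z=V\setminus U$. Fix an iteration and write $\ell,\ell',x$ as before. This time let $\bar\ell$ be the running maximum of $\ell'$ over all of $V$. Call $\bar\ell(v)-\ell'(v)$ the *shortfall* of $v$.

When the value $\bar\ell(v)$ was first attained, the key of $v$ was at least $\bar\ell(v)$. It then fell to $\ell'(v)$ in unit steps. Each step was caused by the removal of a neighbor whose key was at most that of $v$. So for each integer $a$ with $\ell'(v)<a\le\bar\ell(v)$ there is an earlier neighbor $u_a$ of $v$ with
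$$\ell'(u_a)\le a,\qquad\bar\ell(u_a)=\bar\ell(v),\tag{4}$$
and these neighbors are distinct.

Let $Z_s$ be the set of vertices of $Z$ with shortfall at least $s\ge0$, and put $q=\lceil3c\rceil\le5c$. By (4), a vertex of $Z_{s+q}$ has $q$ earlier neighbors with shortfall at least $s$. By (3), at most $c$ of them lie in $U$. Counting edges inside $Z_s$ by their later endpoint gives $2c|Z_{s+q}|\le c|Z_s|$. Hence $Z_K$ is empty for
$$K=q(\lfloor\log_2n\rfloor+1),\qquad3c\le K\le5c\log_2(2n).$$

**(c.iii) The lower bound.** Put
$$\eta=\varepsilon/K,\qquad\Psi(z)=\sum_Ue^{-\eta z},\qquad X=\sum_Ux\,e^{-\eta\ell'}.$$
We have $\ell'\le\bar\ell$, and $e^{-\eta\bar\ell}$ is non-increasing along the order. The prefix inequality of Lemma 6 therefore gives $X\ge c\Psi(\bar\ell)$.

For $v\in U$, telescoping and (4) give
$$e^{-\eta\ell'(v)}\le e^{-\eta(\bar\ell(v)-K)}+(e^\eta-1)\sum_{\ell'(v)<a\le\bar\ell(v)-K}e^{-\eta\ell'(u_a)}.$$
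Every $u_a$ in this sum has shortfall at least $K$ and so lies in $U$. As $v$ varies, a vertex $u$ appears at most once for each of its $x(u)$ later neighbors. Summing over $v$ and using $c(e^\eta-1)\le2\eta c\le\varepsilon$, we get
$$c\Psi(\ell')\le ce^\varepsilon\Psi(\bar\ell)+c(e^\eta-1)X\le(1+3\varepsilon)X.$$
Convexity gives $\Psi(\ell)\ge\Psi(\ell')+\eta X$. So $\ln\Psi$ falls in each iteration by at least
$$\ln\Big(1+\frac{\eta c}{1+3\varepsilon}\Big)\ge\frac{\eta c}{1+4\varepsilon}.$$
Since $\Psi(0)\le n$, we conclude that
$$p_T(v_0)\ge\frac c{1+4\varepsilon}-\frac{K\ln n}{\varepsilon T}\ge(1-5\varepsilon)c.\qquad\blacksquare$$

### 5.4 The Fourth Theorem

We build a tree in which load is pumped towards the root, so that the root appears denser than it is. Many copies of this tree then hide a slightly denser path.

We first allow each vertex an integer *offset*, which is added to its key and to its load in every iteration. The offsets are replaced by ordinary edges at the end. An iteration of Greedy++ assigns each edge to the endpoint that is removed first.

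**Lemma 8** *In a forest with integer offsets and loads, take any assignment of the edges to their endpoints that minimizes the sum of the squared new loads $\ell'$. Some way of breaking ties in Greedy++ produces this assignment.*

**Proof** Suppose that every vertex removed so far has received exactly its assigned edges. The key of a remaining vertex $v$ is $\ell'(v)$ plus the number of remaining edges at $v$ that are assigned to their other endpoint.

Let $v$ have the smallest key. If it has no such edge, remove it. Otherwise follow such edges from $v$. In a forest this walk ends at a vertex $u$ that has none. Reversing the assignment along the walk moves one unit of load from $u$ to $v$. By minimality, $\ell'(u)\le\ell'(v)+1$, which is at most the key of $v$. So $u$ also has the smallest key, and we remove $u$. ∎

**Proof of Theorem 4** Fix integers $m\ge2$ and $d\ge1$, and put
$$T=m^2d,\qquad k=4320m,\qquad\rho=\frac{13}3+\frac{20}k=\frac{13}3+\frac1{216m}.$$

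**(i) The tree.** Take a rooted tree with levels $0,\dots,D$, where $D=md-1$ and level $j$ has $N_j=2^{\lfloor j/m\rfloor}$ nodes. Every node on level $j<D$ has $b_j=N_{j+1}/N_j\in\{1,2\}$ children. Put $b_D=0$. We call the nodes *hubs* and the edges *links*.

Attach five pendant vertices with offset $4$ to each hub. The root has offset $1$ and the other hubs have offset $0$. Call the resulting tree $H$, and call a hub together with its pendant vertices a *block*.

Assign each link to the child and two thirds of each pendant edge to the hub. Including its offset, every vertex then receives $13/3$. So the edges and offsets within any vertex set $S$ of $H$ add up to at most $\frac{13}3|S|$.

Say that a link *fires* if it is assigned to the parent. In one iteration the total load of a block grows by $26$, plus the number of its child links that fire, minus one if its own link fires. The growth lies between $25$ and $28$.

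Call a block with total $s$ *balanced* if its hub has load $\lfloor s/6\rfloor$ and all its loads differ by at most one. Whichever links fire, a balanced block can be kept balanced. The hub must gain $4$ or $5$, and it gains between $0$ and $3$ from links and its offset. It takes the rest from its five pendant edges. The other pendant edges go to the least loaded pendant vertices.

In a balanced block some pendant vertex has load $\lceil s/6\rceil$. The sum of the squared loads is $Q(s)$, the smallest sum of squares of six integers with total $s$. We have
$$Q(s+1)-Q(s)=2\lfloor s/6\rfloor+1,\qquad Q(s)\equiv s\pmod2.\tag{5}$$

**(ii) A symmetric run on $H$.** Suppose that the block totals before firing are integers that depend only on the level. We claim that the sum of $Q$ over the new totals has a minimizer in which, on each level, either all links fire or none does.

We use induction on the depth. If the root has one child, fix its link optimally and apply the claim to the subtree. If it has two children, let $E_i$ be the optimal cost when $i$ of their links fire. By (5), the three costs have the same parity, and $E_0+E_2-2E_1\le2$. Hence $E_1$ cannot be strictly smaller than both $E_0$ and $E_2$. We can treat the two links alike and use the same solution in both subtrees. This proves the claim.

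In each iteration choose such a minimizer with the largest number of firing levels, and keep the blocks balanced. This minimizes the sum of the squared loads over all assignments. By Lemma 8 it is a run of Greedy++ on $H$.

Let $F_j(t)$ count the iterations up to $t$ in which the links from level $j$ to level $j-1$ fire, and put $F_0=F_{D+1}=0$. A block on level $j$ has total
$$s_j(t)=26t+h_j(t),\qquad h_j=b_jF_{j+1}-F_j.$$

**(iii) Load moves towards the root.** We claim that, for $1\le j\le D$,
$$h_{j-1}(t)\le h_j(t)\quad\Longrightarrow\quad F_j(t+2)\ge F_j(t)+1.\tag{6}$$

If level $j$ does not fire in an iteration, firing it would strictly increase the cost. By (5), the new totals then satisfy
$$\lfloor(s_{j-1}+1)/6\rfloor>\lfloor(s_j-1)/6\rfloor.$$
So the interval $[s_j,s_{j-1}+1]$ contains a multiple of $6$.

Suppose that level $j$ fires in neither of the iterations $t+1$ and $t+2$. During this time $h_j$ cannot decrease and $h_{j-1}$ cannot increase. The interval $[h_j(t),h_{j-1}(t)+1]$ therefore contains integers congruent to $-26(t+1)$ and to $-26(t+2)$ modulo $6$. These are distinct even integers. Hence $h_{j-1}(t)\ge h_j(t)+1$, which proves (6).

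**(iv) The load at the root.** Let $J=\sum_jjN_j/\sum_jN_j$. Since $N_j$ is non-decreasing, $J\ge D/2\ge md/4$. Define $\Gamma_{D+1}=0$ and
$$\Gamma_j=\frac1{N_j}\sum_{i<j}N_i(J-i)\qquad(0\le j\le D).$$
Then $\Gamma_0=0$, $\Gamma_1=J$ and $b_j\Gamma_{j+1}-\Gamma_j=J-j$. Also $0\le\Gamma_j\le2mJ$, because $\sum_{i<j}N_i\le2mN_j$.

Put $\theta=1/(12mJ)$, so that $\theta\Gamma_j\le1/6$ and $\theta T\le1/3$. We show by induction on $s$ that
$$F_j(2s)\ge\theta s\Gamma_j\quad\text{for all $j$, as long as }2s\le T.$$
Assume this for $s$ and let $1\le j\le D$. If $F_j(2s)\ge\theta(s+1)\Gamma_j$, there is nothing to prove. Otherwise, at time $2s$,
$$h_{j-1}-h_j=(1+b_{j-1})F_j-F_{j-1}-b_jF_{j+1}<\theta s+3\theta\Gamma_j<1.$$
The left side is an integer, so (6) applies. It gives $F_j(2s+2)\ge\theta s\Gamma_j+1\ge\theta(s+1)\Gamma_j$, and the induction is complete.

For $2\le t\le T$ we obtain
$$h_0(t)=F_1(t)\ge\frac{\lfloor t/2\rfloor}{12m}\ge\frac t{36m}.$$
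So after iteration $t$ some pendant vertex at the root has load at least $\lceil t\rho\rceil$. This also holds for $t=1$, since $\lceil26/6\rceil=5=\lceil\rho\rceil$.

**(v) A denser path.** Let $Y$ be the path on $1,\dots,k$, with offsets chosen so that the first $i$ of them add up to $\lfloor i\rho\rfloor-i+1$ for $1\le i\le k$. Each offset is $3$ or $4$.

For $i<k$, the first $i$ vertices together receive $\lfloor i\rho\rfloor$ or $\lfloor i\rho\rfloor+1$ in one iteration, according to the assignment of the edge $\{i,i+1\}$. The whole path receives the integer $k\rho$. We can therefore assign the edges so that the first $i$ vertices have total load $\lfloor it\rho\rfloor$ at every time $t$.

All loads are then $\lfloor t\rho\rfloor$ or $\lceil t\rho\rceil$, so the sum of their squares is minimal. By Lemma 8 this is a run of Greedy++. Letting $t\to\infty$ also shows that the edges and offsets within any $S\subseteq Y$ add up to at most $\rho|S|$.

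**(vi) The simple graph.** Take $Y$ and $M=41T+20k$ copies of $H$, and call them *pieces*. Add four *apex* vertices. Replace each offset $o$ by edges to $o$ distinct apexes. The result is a simple graph in which all vertices other than the apexes have degree at most $8$.

During the first $T$ iterations these vertices have keys of at most $8T$. An apex that receives an edge has a key no larger than that of the other endpoint. Its load therefore never exceeds $8T$. Call a piece *intact* as long as no apex has received an edge incident to it. At most $32T$ pieces cease to be intact.

In an intact piece the apex edges act exactly as offsets. We break ties so that these pieces follow the runs from (ii) and (v). Among the vertices of smallest key we prefer the next scheduled vertex of $Y$, if $Y$ is intact, and then the next scheduled vertex of an intact copy of $H$. If none is available, no intact piece contains a vertex of smallest key, and we choose arbitrarily.

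Consider an iteration $t\le T$, at a moment when $Y$ is intact and not yet completely removed. Its next vertex has key at most $\lceil t\rho\rceil$ and wins ties. By (iv), each intact copy of $H$ therefore still contains a pendant vertex with key at least $\lceil t\rho\rceil$. There are at least
$$M-32T=9T+20k$$
such vertices, and each is adjacent to all four apexes. So no apex has the smallest key at this moment. It follows that $Y$ remains intact throughout, and that every suffix which meets $Y$ has at least $20k$ vertices.

By (i) and (v), any vertex set $S$ spans at most
$$\tfrac{13}3|S|+\tfrac{20}k|S\cap Y|$$
edges. Hence $\lambda_T\le13/3+1/k$ and $\lambda^*<5$. On the other hand, $Y$ together with the apexes has density
$$\frac{k\rho}{k+4}=\frac{13}3+\frac8{3(k+4)}\ge\frac{13}3+\frac2k.$$
Thus $\lambda_T<\big(1-\frac1{21600m}\big)\lambda^*$.

**(vii) The parameters.** The graph has at most $4+k+6m2^dM\le3\cdot10^5m^34^d$ vertices. Given $\varepsilon$ and $n$ as in the theorem, take
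$$m=\Big\lfloor\frac1{21600\,\varepsilon}\Big\rfloor,\qquad d=\Big\lfloor\frac{\log_2n}4\Big\rfloor.$$
Then $3\cdot10^5m^3\le\varepsilon^{-3}\le\sqrt n$ and $4^d\le\sqrt n$, so the graph has at most $n$ vertices. We have $\lambda_T<(1-\varepsilon)\lambda^*$, and $T=m^2d\ge c_0\varepsilon^{-2}\ln n$ for an absolute constant $c_0>0$. Since $\lambda_t$ is non-decreasing in $t$, the theorem follows. ∎
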